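# A Short Proof for Nonparametric Coresets — the Case of DP-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets replace a large clustering instance by a small weighted sample. Bachem, Lucic & Krause (2015) showed that this is possible for DP-Means, where the number of clusters is not fixed in advance. Their algorithm is simple, but its analysis imports the approximation guarantee of K-Means++, a combinatorial dimension bound and a general sampling theorem. We give a short proof that uses none of the three. It consists of three lemmas, and its only outside ingredients are Bernstein's inequality and the volume bound for nets of a sphere. We show that $\mathcal{O}\big(k^2(d\log^2(2k)+\log\frac1\delta)/\epsilon^2\big)$ samples suffice, where $k$ is the number of centers found by the seeding step. This implies the original theorem. The guarantee holds for every outcome of the seeding step, which therefore never has to be repeated.

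## 1. Introduction

In many clustering tasks the number of clusters has to be learned from the data. DP-Means (Kulis & Jordan, 2012) does this by adding a price $\lambda$ per center to the K-Means objective. On large datasets one would like to optimize this objective on a *coreset*, a small weighted sample on which every candidate solution has nearly its true cost.

Bachem et al. (2015) construct such a sample in two steps. A seeding procedure picks a data-dependent number $k$ of centers, and these centers define an importance sampling distribution. Their main result (Theorem 3.3 there) states that, after $\log\frac1\delta$ repetitions of the seeding step,

$$\mathcal{O}\left(\frac{dk^3\log k+k^2\log\frac1\delta}{\epsilon^2}\right) \tag{1}$$

samples give a coreset with probability at least $1-\delta$. The guarantee covers all solutions with at most $k(16(\log_2k+2)+1)$ centers. In this paper we prove that result from first principles.

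**Related Work.** The original proof follows the sensitivity method of Langberg & Schulman (2010) and Feldman & Langberg (2011). It takes the quality of the seeding from Arthur & Vassilvitskii (2007), and it takes both a dimension bound and a uniform sampling theorem from Feldman & Langberg. The simplest account of this route that we know is the treatment of K-Means by Bachem et al. (2017). It still relies on the K-Means++ analysis, a pseudo-dimension bound and the sampling theorem of Li et al. (2001). That account also points out that earlier dimension bounds concern a different notion from the one this sampling theorem requires.

Later work has mainly sought smaller coresets. Braverman et al. (2016) make the sample size nearly linear in the total sensitivity. Up to logarithms, our saving over (1) is therefore already within reach of their framework. Bansal et al. (2024) obtain dimension-free K-Means coresets that are optimal up to logarithms in $k$ and $1/\epsilon$, through a considerably longer analysis of a Gaussian process. Direct concentration arguments handle finite families of solutions (see Prabhu et al., 2026). To cover all solutions they need a discretization, which typically costs a factor $\log\frac1\epsilon$ or, as in Chen (2009), a factor $\log n$. Neither factor appears in (1).

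Several ideas in our proof are borrowed. The triangle inequality calculation in Lemma 5.1 is the usual one for sensitivities, as in Lemma 6.5 of Bachem et al. (2015). Explicit covers of normalized cost functions appear in Langberg & Schulman (2010), and nets of directions around approximate centers appear in Har-Peled & Kushal (2005). Cutting an ordered family of functions according to their means is the classical proof of the Glivenko–Cantelli theorem. Lemma 5.3 is an easy case of chaining with brackets (Ossiander, 1987; van der Vaart & Wellner, 1996). Telgarsky & Dasgupta (2013) used brackets and truncation for K-Means, and Cohen-Addad et al. (2022) used chaining for coresets.

**Our Contributions.** The proof rests on two observations that we have not seen used in this context. We:

- show that the *stopping rule* of the seeding step, together with the penalty $\lambda|Q|$, can take the place of its approximation guarantee;
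- describe the truncated distance to a center by a seed, a direction and two functions from *totally ordered* families, so that solutions can be discretized by rounding two expectations per center.

These give a complete proof of (1) without VC theory, symmetrization or a decomposition of the data into distance scales.

## 2. Background

**DP-Means clustering.** Fix $\lambda>0$ and a set $\mathcal P$ of $n$ points in $\mathbb R^d$. A *query* is a finite non-empty set $Q\subset\mathbb R^d$. Its cost on a set $\mathcal C$ with weights $w_p$ is

$$\operatorname{cost}(\mathcal C,Q)=\sum_{p\in\mathcal C}w_p\operatorname{dist}(p,Q)^2+\lambda|Q|.$$

The points of $\mathcal P$ have weight one. We write $\Phi(Q)=\sum_{p\in\mathcal P}\operatorname{dist}(p,Q)^2$, so that $\operatorname{cost}(\mathcal P,Q)=\Phi(Q)+\lambda|Q|$.

**Importance sampling.** Let $q$ be a positive probability distribution on $\mathcal P$, and draw $p_1,\dots,p_m$ independently from it. For $g:\mathcal P\to\mathbb R$ put

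$$Eg=\sum_{p\in\mathcal P}q(p)g(p),\qquad \hat Eg=\frac1m\sum_{i=1}^m g(p_i).$$

Let $\mathcal C$ consist of the points $p_i$ with weights $1/(mq(p_i))$. To a query $Q$ we attach the function

$$f_Q(p)=\frac{\operatorname{dist}(p,Q)^2}{q(p)\operatorname{cost}(\mathcal P,Q)}.$$

Then $Ef_Q\le1$. Since the penalties cancel, the relative error on $Q$ is

$$\frac{\operatorname{cost}(\mathcal C,Q)-\operatorname{cost}(\mathcal P,Q)}{\operatorname{cost}(\mathcal P,Q)}=\hat Ef_Q-Ef_Q. \tag{2}$$

**Two standard facts.** The first is Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $|g|\le B$ and $t>0$, then with probability at least $1-e^{-t}$,

$$\hat Eg-Eg\le\sqrt{\frac{2t\,E[g^2]}{m}}+\frac{Bt}{m}. \tag{3}$$

The second is that, for $0<\eta\le1$, the unit sphere of $\mathbb R^d$ can be cut into at most $(3/\eta)^d$ pieces of diameter at most $2\eta$. Indeed, a maximal $\eta$-separated subset has at most $(1+2/\eta)^d$ points by comparison of volumes, and its Voronoi cells are such pieces.

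## 3. Coresets for DP-Means

**Definition 3.1.** A weighted set $\mathcal C$ is an *$(\epsilon,\hat k)$-coreset* of $\mathcal P$ if every query $Q$ with $|Q|\le\hat k$ satisfies

$$|\operatorname{cost}(\mathcal C,Q)-\operatorname{cost}(\mathcal P,Q)|\le\epsilon\operatorname{cost}(\mathcal P,Q).$$

### 3.1. The construction

We analyze the two algorithms of Bachem et al. (2015) unchanged. Our scores $s(p)$ are theirs divided by $n$, which gives the same distribution $q$.

**Step 1** chooses centers until the quantization error is small compared with the penalty.

> **Algorithm 1** DP-Means++
>
> 1. Start with a set $A$ containing one uniformly random point of $\mathcal P$.
> 2. While $\Phi(A)>16\lambda|A|(\log_2|A|+2)$, add to $A$ a point $p\in\mathcal P$ drawn with probability $\operatorname{dist}(p,A)^2/\Phi(A)$.
> 3. Output $A$, and let $k=|A|$.

**Step 2** draws the sample, favoring points that are far from $A$ or lie in small clusters.

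> **Algorithm 2** Importance sampling
>
> 1. Set $\alpha=16(\log_2k+2)+2$ and $r(p)=\operatorname{dist}(p,A)$.
> 2. Split $\mathcal P$ into clusters $P_a$, $a\in A$, by assigning each point to a nearest center. Let $\Delta_a$ be the average of $r(p)^2$ over $P_a$.
> 3. For $p\in P_a$ set
> $$s(p)=\frac{\alpha\,(2r(p)^2+4\Delta_a)}{\operatorname{cost}(\mathcal P,A)}+\frac4{|P_a|}+\frac1n,\qquad q(p)=\frac{s(p)}{\sum_{p'\in\mathcal P}s(p')}.$$
> 4. Output $m$ independent draws from $q$, giving each draw $p$ the weight $1/(mq(p))$.

### 3.2. Analysis

Put $\hat k=k(16(\log_2k+2)+1)$. Apart from $A\subseteq\mathcal P$, the only property of Algorithm 1 that we use is its stopping rule, which gives

$$\operatorname{cost}(\mathcal P,A)\le\lambda\hat k\le\alpha\lambda k. \tag{4}$$

**Theorem 3.2.** *Let $\epsilon,\delta\in(0,1)$, and let $A$ be any output of Algorithm 1. If*

$$m\ \ge\ 8\cdot10^6\cdot\frac{dk\hat k\ln\hat k+k^2\ln\frac1\delta}{\epsilon^2},$$

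*then Algorithm 2 returns an $(\epsilon,\hat k)$-coreset with probability at least $1-\delta$.*

*Proof sketch.* Consider the queries with exactly $j$ centers. Each costs at least $\lambda j$, and with (4) this gives $f_Q\le B_j=\mathcal O(k+k^2/j)$ (Lemma 5.1). These queries can be sorted into $\hat k^{\mathcal O(dj(\ell+1))}$ groups, within each of which $f_Q$ varies by at most $4^{-\ell}$ on average (Lemma 5.2). Bernstein's inequality along a telescoping sum over $\ell$ then shows that $\mathcal O(B_j(dj\log\hat k+\log\frac1\delta)/\epsilon^2)$ samples suffice (Lemma 5.3). The bound $B_j$ is poor only when $j$ is small, and then there are few groups: $jB_j=\mathcal O(k\hat k)$ for all $j\le\hat k$. The Appendix contains the complete proof.

We have $k\hat k\ln\hat k=\mathcal O(k^2\log^2(2k))=\mathcal O(k^3\log(2k))$. Hence Theorem 3.2 implies (1), where $\log k$ must be read as $\log(2k)$ to cover $k=1$. Taking $\delta$ constant gives the constant-probability part of the original theorem. Because $A$ is arbitrary, the result applies both to a single run of Algorithm 1 and to the best of several runs. We have not optimized the numerical constant.

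**Corollary 3.3.** *Suppose that $\mathcal C$ is an $(\epsilon,\hat k)$-coreset, and let $Q_{\mathcal C}$ minimize $\operatorname{cost}(\mathcal C,\cdot)$ among queries with at most $\hat k$ centers. If $Q^*$ minimizes $\operatorname{cost}(\mathcal P,\cdot)$ among queries of all sizes, then*

$$\operatorname{cost}(\mathcal P,Q_{\mathcal C})\le\frac{1+\epsilon}{1-\epsilon}\operatorname{cost}(\mathcal P,Q^*).$$

## 4. Conclusion

The coreset theorem for DP-Means follows from the stopping rule of DP-Means++, a rounding argument and Bernstein's inequality. The penalty makes an approximation guarantee for the seeding unnecessary. Rounding expectations handles all distance scales at once, so neither $n$ nor the spread of the data enters the count. The resulting proof yields a smaller sample than the original one and needs only one run of the seeding step.

## 5. Appendix

We bound the functions $f_Q$, sort them into groups, and then control the sampling error. Throughout, $A$ is fixed and $q$ is the distribution of Algorithm 2. For an integer $1\le j\le\hat k$ let $B_j=209\,k\max\{1,k/j\}$, so that

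$$B_j\le209k^2,\qquad jB_j\le209k\hat k. \tag{5}$$

### 5.1. Analysis of the sampling probabilities

**Lemma 5.1.** *For every query $Q$ with $j$ centers and every $p\in\mathcal P$,*

$$\max\{r(p),\operatorname{dist}(p,Q)\}^2\le B_j\,q(p)\operatorname{cost}(\mathcal P,Q).$$

*In particular, $0\le f_Q\le B_j$.*

*Proof.* Since $\alpha=16\log_2k+34\le34k$, the scores sum to at most $6\alpha+4k+1\le209k$. Together with (4), this gives for $p\in P_a$

$$\frac{2r(p)^2+4\Delta_a}{\lambda k}+\frac4{|P_a|}\le s(p)\le209k\,q(p).$$

Averaging $\operatorname{dist}(a,Q)^2\le2r(p')^2+2\operatorname{dist}(p',Q)^2$ over $p'\in P_a$ yields $\operatorname{dist}(a,Q)^2\le2\Delta_a+2\Phi(Q)/|P_a|$. Both $r(p)^2$ and $\operatorname{dist}(p,Q)^2$ are therefore at most

$$2r(p)^2+2\operatorname{dist}(a,Q)^2\le2r(p)^2+4\Delta_a+\frac{4\Phi(Q)}{|P_a|}\le209k\,q(p)\max\{\lambda k,\Phi(Q)\}.$$

Finally, $\max\{\lambda k,\Phi(Q)\}\le\max\{1,k/j\}\,(\Phi(Q)+\lambda j)$. □

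### 5.2. Grouping the queries

The *oscillation* of a bounded family $G$ of functions on $\mathcal P$ is the function $p\mapsto\sup_{g\in G}g(p)-\inf_{g\in G}g(p)$. The *width* of $G$ is the mean of its oscillation under $q$. Call $G$ *ordered* if, of any two members, one is at least the other at every point. In that case

$$\operatorname{width}(G)=\sup_{g\in G}Eg-\inf_{g\in G}Eg. \tag{6}$$

To see this, let $\gamma>0$ and choose for each of the finitely many $p$ a member within $\gamma$ of the supremum at $p$. The largest chosen member is within $\gamma$ of the supremum everywhere. The same argument applies to the infimum.

**Lemma 5.2.** *For every integer $\ell\ge0$, the family $\{f_Q:|Q|=j\}$ is a union of at most $\hat k^{16dj(\ell+1)}$ groups of width at most $4^{-\ell}$.*

*Proof.* Given $Q$, put $\omega(p)=\sqrt{B_j\,q(p)\operatorname{cost}(\mathcal P,Q)}$. Lemma 5.1 says that $r(p)\le\omega(p)$ and $\operatorname{dist}(p,Q)\le\omega(p)$. By the second inequality,

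$$f_Q=B_j\min_{c\in Q}\phi_c^2,\qquad\text{where }\ \phi_c(p)=\min\Big\{1,\frac{\|p-c\|}{\omega(p)}\Big\}. \tag{7}$$

*One center.* For $c\in Q$, let $a$ be a point of $A$ nearest to $c$. Choose unit vectors $u$ and $e_p$ with $c-a=\|c-a\|u$ and $p-a=\|p-a\|e_p$, where $e_p$ depends only on $p$ and $a$. For all $p\in\mathcal P$ define

$$x(p)=\min\Big\{3,\frac{\|p-a\|}{\omega(p)}\Big\},\qquad y(p)=\min\Big\{2,\frac{\|c-a\|}{\omega(p)}\Big\}.$$

We claim that these truncated values determine $\phi_c$ through

$$\phi_c(p)=\min\Big\{1,\ \max\big\{\|x(p)e_p-y(p)u\|,\ y(p)-1\big\}\Big\}. \tag{8}$$

The choice of $a$ gives $\|c-a\|\le\|p-c\|+r(p)\le\|p-c\|+\omega(p)$, and so $\|p-c\|/\omega(p)\ge y(p)-1$. There are three cases.

- If $y(p)=2$, this inequality shows that both sides of (8) equal $1$.
- If $y(p)<2$ and $x(p)=3$, both sides equal $1$ by the triangle inequality.
- Otherwise $x(p)e_p-y(p)u=(p-c)/\omega(p)$, and the first term attains the maximum.

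This proves (8).

*Labels.* Put $\eta=4^{-\ell}/(12jB_j)$, and cut the unit sphere into at most $(3/\eta)^d$ pieces of diameter at most $2\eta$. Give the center $c\in Q$ the label

$$\big(a,\ \text{the piece containing }u,\ \lfloor Ex/\eta\rfloor,\ \lfloor Ey/\eta\rfloor\big).$$

List the centers of each query in some order, and group together the queries with the same list of labels. By (5) and $\hat k\ge33k$, we have $4/\eta=48jB_j4^\ell\le\hat k^{5+\ell}$. The number of possible labels is thus at most

$$k(4/\eta)^{d+2}\le\hat k^{1+3d(5+\ell)}\le\hat k^{16d(\ell+1)},$$

and the number of groups is at most the $j$-th power of this.

*Widths.* Let $Q$ range over one group, and let $c$ be its $i$-th center. The point $a$, and hence each $e_p$, stays fixed. The functions $x$ and $y$ have the form

$$x(p)=\min\Big\{3,\ \sigma\,\frac{\|p-a\|}{\sqrt{q(p)}}\Big\},\qquad y(p)=\min\Big\{2,\ \frac{\tau}{\sqrt{q(p)}}\Big\},$$

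where only the scalars $\sigma,\tau\ge0$ depend on $Q$. So the functions $x$ form an ordered family, and so do the functions $y$. By (6) and the last two entries of the label, both families have width at most $\eta$.

By (8), the functions $\phi_c$ and $\phi_{c'}$ belonging to the $i$-th centers of two queries in the group satisfy, at every point,

$$|\phi_c-\phi_{c'}|\le|x-x'|+|y-y'|+2\|u-u'\|.$$

The functions $\phi_c$ therefore form a family of width at most $\eta+\eta+4\eta=6\eta$. Squaring is $2$-Lipschitz on $[0,1]$, and the oscillation of a minimum is at most the sum of the oscillations of its terms. By (7), the group has width at most $2B_j\cdot j\cdot6\eta=4^{-\ell}$. □

### 5.3. Analysis of the sampling error

**Lemma 5.3.** *Let $\mathcal F$ be a family of functions $f:\mathcal P\to[0,B]$ with $Ef\le1$, where $B>0$, and let $H\ge1$. Suppose that, for every integer $\ell\ge0$, $\mathcal F$ is a union of at most $e^{H(\ell+1)}$ groups of width at most $4^{-\ell}$. If $\theta=\sqrt{BH/m}\le1$, then with probability at least $1-e^{-H}$,*

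$$|\hat Ef-Ef|\le48\,\theta\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Let $L\ge0$ be the largest integer with $2^{-L}\ge\theta$. For $f\in\mathcal F$, let $f_\ell$ be the pointwise supremum of a level-$\ell$ group containing $f$, and put $f_{-1}=0$. For $\ell\ge0$ we have $f\le f_\ell\le B$ and $E(f_\ell-f)\le4^{-\ell}$.

The difference $g_\ell=f_\ell-f_{\ell-1}$ thus satisfies $|g_\ell|\le B$ and $E|g_\ell|\le5\cdot4^{-\ell}$, where for $\ell=0$ we use $Ef\le1$. Hence $E[g_\ell^2]\le5B4^{-\ell}$. As $f$ varies, $g_\ell$ ranges over at most $e^{2H(\ell+1)}$ functions, none of which depends on the sample.

For $0\le\ell\le L$, apply (3) to each of these functions with $t=4H(\ell+1)$. The total failure probability is at most $\sum_{\ell\ge0}e^{-2H(\ell+1)}\le e^{-H}/2$. Outside the failure event, and using $\theta\le2^{-\ell}$, all of them satisfy

$$\hat Eg_\ell-Eg_\ell\le\sqrt{40(\ell+1)}\,2^{-\ell}\theta+4(\ell+1)\theta^2\le11(\ell+1)2^{-\ell}\theta.$$

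Now $f\le f_L=g_0+\dots+g_L$. Since $\sum_{\ell\ge0}(\ell+1)2^{-\ell}=4$ and $4^{-L}<4\theta^2\le4\theta$, we obtain

$$\hat Ef-Ef\le(\hat Ef_L-Ef_L)+E(f_L-f)\le44\theta+4^{-L}\le48\theta.$$

To bound $Ef-\hat Ef$, let $f_\ell$ be the pointwise infimum of the group instead, and apply (3) to $-g_\ell$. This adds at most $e^{-H}/2$ to the failure probability. □

The main result now follows by a union bound over the number of centers.

*Proof of Theorem 3.2.* For each integer $1\le j\le\hat k$, put $H_j=16dj\ln\hat k+\ln\frac1\delta$. By (5) and the assumption on $m$,

$$\frac{B_jH_j}{m}\le\frac{209\,\big(16dk\hat k\ln\hat k+k^2\ln\frac1\delta\big)}{m}\le\Big(\frac{\epsilon}{48}\Big)^2.$$

Lemmas 5.1 and 5.2 allow us to apply Lemma 5.3 to $\{f_Q:|Q|=j\}$ with $B=B_j$ and $H=H_j$. Thus $|\hat Ef_Q-Ef_Q|\le\epsilon$ for all queries with $j$ centers, except with probability $e^{-H_j}\le\delta/\hat k$. Summing over $j$ and using (2) completes the proof. □

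*Proof of Corollary 3.3.* By (4), $\lambda|Q^*|\le\operatorname{cost}(\mathcal P,Q^*)\le\operatorname{cost}(\mathcal P,A)\le\lambda\hat k$. The coreset property therefore applies to $Q^*$ as well as to $Q_{\mathcal C}$, and

$$(1-\epsilon)\operatorname{cost}(\mathcal P,Q_{\mathcal C})\le\operatorname{cost}(\mathcal C,Q_{\mathcal C})\le\operatorname{cost}(\mathcal C,Q^*)\le(1+\epsilon)\operatorname{cost}(\mathcal P,Q^*).\qquad\square$$
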